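# Fully Bayesian Bridge Regression: A Sharp Consistency Threshold under Spectral Design Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallick and Yi (2018) gave conditions for strong posterior consistency of the Bayesian bridge when $p=o(n)$, the error variance is known, the coefficients are sparse and bounded, and the prior scale is prescribed. We study the hierarchical model with normal errors, a fixed exponent $0<\alpha\le1$, the scale-invariant prior on the variance, and a gamma prior on the tuning parameter. For well-conditioned designs with $p=o(n)$, the posterior is strongly consistent for every coefficient sequence. Under spectral design conditions that allow $p\gg n$, the joint posterior of the coefficients and the variance is strongly consistent for all $q$-sparse vectors with entries bounded by the noise level if and only if
$$\min\{p/n,\ (1+q)p^{1+\alpha/2}/n^2\}\to0 .$$
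Under a further growth condition, and when very weak coefficients are negligible, we determine the posterior squared error with its exact leading constant. In the same setting, the variance posterior collapses to zero far beyond the threshold. A lower bound on the tuning parameter restores consistency when $p\ge n$ and $(1+q)p^{\alpha/2}\le n^{1-\varepsilon_0}$ for some $\varepsilon_0>0$.

**Keywords:** Bayesian Regularization; Bridge Regression; Hyperprior; Phase Transition; Posterior Consistency; Variance Estimation

## 1 Introduction

Consider the normal linear model
$$y=X\beta+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),$$
where $X$ is an $n\times p$ matrix with columns $x_1,\dots,x_p$. Bridge regression (Frank and Friedman, 1993) adds the penalty $\lambda\sum_j|\beta_j|^\alpha$ to the residual sum of squares. Its Bayesian version (Polson et al., 2014; Mallick and Yi, 2018) uses the generalized Gaussian (GG) prior
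$$\pi_s(\beta)=\prod_{j=1}^p\frac{\exp(-|\beta_j/s|^\alpha)}{2s\,\Gamma(1+1/\alpha)}. \tag{1}$$
In applications neither $s$ nor $\sigma$ is known, and both are sampled.

Building on Armagan et al. (2013), Mallick and Yi (2018) obtained strong consistency for $p=o(n)$ with known $\sigma$ and deterministic $s$. Xiang and Jones (2018) treated a generalized bridge prior, also with $p=o(n)$ and known variance. Ke and Fan (2021) stated a contraction rate for $p>n$ at a deterministic scale, which we discuss in Section 5. Song and Liang (2023) proved nearly minimax rates with unknown variance for polynomial-tailed priors. Their prior conditions exclude (1) when $\alpha$ is fixed and the signals are of constant size. Necessary and sufficient conditions for consistency are known for $g$-priors (Sparks et al., 2015).

Shrinkage priors can also underestimate the error variance. Moran et al. (2019) traced one such effect to conjugate scaling of the prior. Wakayama (2026) characterized efficient variance inference for horseshoe-type priors with learned shrinkage and orthogonal designs. These results do not say how many predictors the fully Bayesian bridge can tolerate, or how it fails.

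We answer both questions. Within the design assumptions of Mallick and Yi, learning the scale removes the need for sparsity, bounded coefficients and known variance. For a larger class of designs, which includes correlated Gaussian designs with $p\gg n$, we give a necessary and sufficient condition for joint consistency over $\ell_\alpha$ balls. For a fixed sparse signal and $\alpha=1/2$, the boundary lies at $p\asymp n^{8/5}$. Under two conditions on the signal, we also find the first-order behavior of the posterior below, at and above this boundary.

The mechanism is that many small coefficients can imitate noise. Moving variance from the errors into these coefficients changes the likelihood little, while it makes the signals much more probable under the prior. We compute both effects to first order.

Section 2 describes the model and Section 3 states the main results. Section 4 treats two modified priors, and Section 5 concludes. All proofs are in the appendices.

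## 2 The Model

Throughout, $\alpha\in(0,1]$ and $a,b>0$ are fixed, and $v=\Gamma(3/\alpha)/\Gamma(1/\alpha)$. Each coordinate has variance $vs^2$ under (1). For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Scale Mixture Distribution

**Proposition 1.** *Under (1), one can write $\beta_j=s\sqrt{v\tau_j}\,g_j$, where all the variables $\tau_j,g_j$ are independent, $g_j\sim N(0,1)$, and the common law of the $\tau_j$ depends only on $\alpha$. It satisfies $E\tau_j=1$ and $P(\tau_j>t)\le C\exp(-ct^{\alpha/2})$.*

**Proof:** The representation is due to West (1987). The tail bound follows from $P(\tau_j>t)P(|g_j|>1)\le P(\beta_j^2>vs^2t)$. ∎

### 2.2 Hierarchical Representation

We use the hierarchy specified by Mallick and Yi (2018):
$$\beta\mid\sigma,\lambda\sim\pi_s,\quad s=\sigma\lambda^{-1/\alpha},\qquad \pi(\sigma^2)=1/\sigma^2,\qquad \lambda\sim\text{Gamma}(a,b), \tag{2}$$
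where $b$ is a rate. Our results concern the exact posterior of (2). Its full conditional for $\lambda$ is Gamma$(a+p/\alpha,\ b+\sum_j|\beta_j/\sigma|^\alpha)$, which differs from the update printed in their equation (8).

Define the total variance and the fraction of it assigned to the coefficients by
$$\omega=\sigma^2+pvs^2,\qquad h=pvs^2/\omega .$$
The fraction $h$ is a prior $R^2$ in the sense of Zhang et al. (2022). We have
$$\sigma^2=\omega(1-h),\qquad s^{-\alpha}=\Big(\frac{vp}{\omega h}\Big)^{\alpha/2},\qquad \lambda=\Big\{\frac{vp(1-h)}{h}\Big\}^{\alpha/2}. \tag{3}$$
The prior on $(\omega,\lambda)$ is the product of $d\omega/\omega$ and the gamma law. The posterior is proper for almost every $y$ and is equivariant under rescaling of $y$.

## 3 Posterior Consistency Under the Fully Bayesian Bridge Model

Let $y=X\beta^0+\sigma_0\epsilon$, where $\sigma_0>0$ is fixed, $X$ and $\beta^0$ depend on $n$, and $p\to\infty$. Write $T_n\xrightarrow{\Pi}t$ if $\Pi(|T_n-t|>\eta\mid y)\to0$ almost surely for every $\eta>0$. Put
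$$\mathcal L=\|\beta-\beta^0\|^2/\sigma_0^2,\qquad \mathcal V=1-\sigma^2/\sigma_0^2 .$$
The posterior is *strongly consistent* if $\mathcal L\xrightarrow{\Pi}0$ and $\mathcal V\xrightarrow{\Pi}0$.

For comparison we recall the earlier result, which our proofs do not use. With $q_n$ the number of nonzero coefficients, it assumes:

- **(A1)** $p=o(n)$.
- **(A2)** The eigenvalues of $X'X/n$ are bounded away from $0$ and $\infty$.
- **(A3)** The entries of $\beta^0$ are bounded.
- **(A4)** $q_n^\alpha=o\{n^{1-\alpha\rho/2}/(p^{\alpha/2}\log^\alpha n)\}$ for some $\rho\in(0,2)$.

**Theorem 1** (as stated by Mallick and Yi, 2018). *Under (A1)–(A4), with $\alpha<1$ and known variance, the prior (1) with $s=C/(\sqrt p\,n^{\rho/2}\log n)$ has a strongly consistent posterior.*

To allow $p>n$, define
$$W=XX'/p-I_n,\qquad D=\|W\|_F^2,\qquad w=\max\{\sqrt{n/p},\,n/p\}.$$
Consider the following conditions, for a constant $K$ and all large $n$.

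- **(X1)** $\operatorname{tr}X'X=np$ and $\max_j\|x_j\|^2\le Kn$.
- **(X2)** $\|W\|\le Kw$ and $D\ge n^2/(Kp)$.
- **(X3)** If $1\le k\le p$ and $k\log(ep/k)\le n/K$, then $n\|u\|^2/K\le\|Xu\|^2\le Kn\|u\|^2$ for every $k$-sparse $u$.

**Proposition 2.** *Conditions (X1)–(X3) follow from (A1), (A2) and the normalization $\operatorname{tr}X'X=np$. They also hold almost surely when $\log p=o(n)$ and $X$ is the normalized scalar multiple of a matrix with independent $N(0,\Omega)$ rows, where the eigenvalues of $\Omega$ are bounded away from $0$ and $\infty$.*

**Proof:** See Appendix A.

We measure the signal by $R_n=\sum_j|\beta_j^0/\sigma_0|^\alpha$, so exact sparsity is not required.

**Theorem 2.** *Consider the prior (2).*

*(a) Under (A1) and (A2), the posterior is strongly consistent for every sequence $\beta^0$. This remains true if $\sigma$ is fixed at $\sigma_0$.*

*(b) Assume (X1)–(X3), and let $r_n\ge0$. The posterior is strongly consistent for every sequence with $R_n\le r_n$ if and only if*
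$$\min\Big\{\frac pn,\ \frac{(1+r_n)\,p^{1+\alpha/2}}{n^2}\Big\}\to0. \tag{4}$$
*If (4) fails, consistency fails even in probability for a sequence with at most $r_n$ nonzero entries, all equal to $\sigma_0$.*

**Proof:** See Appendix D.

The next theorem locates the posterior. Put
$$B_n=R_n+b,\qquad \chi_n=\frac{\alpha B_n(vp)^{\alpha/2}}{D},\qquad h_n=\min\{1,\chi_n^{2/(4+\alpha)}\}.$$
The design conditions give $\chi_n\asymp B_np^{1+\alpha/2}/n^2$. We use two conditions on the signal.

- **(S1)** $B_nn^{\alpha/2}=o(p)$, and $B_np^{\alpha/2}(p/n)^{\varepsilon_0}=o(n)$ for some $\varepsilon_0>0$.
- **(S2)** The entries with $|\beta_j^0|\le\sigma_0t_n$ contribute $o(B_n)$ to $R_n$, where $t_n^2=(p/h_n)^{\alpha/2}/n$.

Under (S1) we have $t_n\to0$. Hence (S2) holds whenever the nonzero entries are bounded away from zero.

**Theorem 3.** *Consider the prior (2), and assume (X1)–(X3) and (S1).*

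*(a) If $\chi_n\to0$, the posterior is strongly consistent, and $\Pi(\mathcal L>Ah_n\mid y)\to0$ almost surely for every $A>\sqrt{1+4/\alpha}$.*

*(b) If $\chi_n\to0$ and (S2) holds, then*
$$\frac{\|\beta-\beta^0\|^2}{\sigma_0^2\,\{\alpha B_n(vp)^{\alpha/2}/D\}^{2/(4+\alpha)}}\xrightarrow{\Pi}1 .$$
*If also $p/n\to\infty$, then $\mathcal V/h_n\xrightarrow{\Pi}1$.*

*(c) Suppose that (S2) holds, $\chi_n\to\chi\in(0,\infty]$ and $b/B_n\to\gamma$. Let $\mathcal H$ be the set of minimizers on $(0,1]$ of*
$$f(h)=\frac{\alpha h^2}{4\chi}+h^{-\alpha/2}\{1-\gamma+\gamma(1-h)^{\alpha/2}\}.$$
*Then $\operatorname{dist}(\mathcal L,\mathcal H)\xrightarrow{\Pi}0$ and $\mathcal V-\mathcal L\xrightarrow{\Pi}0$. In particular, if $\chi=\infty$, then*
$$\sigma^2\xrightarrow{\Pi}0\qquad\text{and}\qquad\|\beta-\beta^0\|\xrightarrow{\Pi}\sigma_0 .$$

**Proof:** See Appendix C.

In part (c), both marginal posteriors are inconsistent at the given signal. If $\gamma=0$, the limit of $\mathcal L$ is $\min\{1,\chi^{2/(4+\alpha)}\}$. In part (b) with $p/n\to\infty$, equal-tailed credible intervals for $\sigma^2$ eventually exclude $\sigma_0^2$, although the posterior is consistent.

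As an example, take $\alpha=1/2$, finitely many fixed nonzero coefficients, and $p\asymp n^\vartheta$. For $1/4<\vartheta<8/5$, the squared error has exact order $n^{(5\vartheta-8)/9}$. For $8/5<\vartheta<4$, the variance posterior collapses to zero.

## 4 Extensions

### 4.1 Extension to a Restricted Tuning Parameter

The failure in Theorem 3(c) occurs because the posterior selects too small a value of $\lambda$. Excluding such values repairs it.

**Theorem 4.** *Assume (X1)–(X3) and $p\ge n$. In (2), either fix $\lambda=\lambda_n$ or truncate its gamma prior to $[\lambda_n,\infty)$. If $\lambda_n/p^{\alpha/2}\to\infty$ and $B_n\lambda_n=O(n^{1-\varepsilon_0})$ for some $\varepsilon_0>0$, the posterior is strongly consistent.*

**Proof:** See Appendix E.

The choice $\lambda_n=(p\log n)^{\alpha/2}$ requires no knowledge of the signal. In the example above, it gives consistency throughout $1\le\vartheta<4$.

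### 4.2 Extension to an Independent Variance Prior

Moran et al. (2019) recommend making the coefficients and the variance independent a priori. This does not remove the effect found here.

**Theorem 5.** *Replace (2) by (1) with $s^{-\alpha}\sim\text{Gamma}(a,b)$ and an independent, fixed inverse gamma prior on $\sigma^2$. Then Theorem 3 holds with $B_n=R_n+b\sigma_0^{-\alpha}$ and with $\gamma=0$ in $f$.*

**Proof:** See Appendix E.

## 5 Conclusion and Discussion

Under (X1)–(X3), condition (4) completely describes joint consistency of the hierarchy (2) over $\ell_\alpha$ balls. Theorem 3 adds the exact error under (S1) and (S2). We have not obtained exact constants outside those conditions, and we have not treated designs with $D=o(n^2/p)$ or a prior on $\alpha$. The rates are exact for the bridge, but they are slower than those of suitably tuned polynomial-tailed priors.

Theorem 3.1 of Ke and Fan (2021, first arXiv version) states a nearly minimax rate with $s^{-\alpha}\asymp\log p$ and an independent inverse gamma variance. That tuning cannot be consistent at $p=n^2$, even for a Gaussian design with one fixed signal. The unit ball about $\beta^0$ has prior mass at most $\{C/(s\sqrt p)\}^p\le e^{-p}$. Restricting $\sigma^2$ to $[p,2p]$ shows that the integrated likelihood ratio exceeds $e^{-Cn\log p}$ with probability tending to one. By Markov's inequality, the posterior mass of the ball tends to zero.

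Several ingredients of our proofs come from earlier work. The comparison of tests with integrated likelihoods goes back to Schwartz (1965), and the use of small prior mass for lower bounds follows Castillo (2008). The quadratic form in $W$ is essentially the moment statistic of Dicker (2014). Jiang et al. (2016) studied a related Gaussian random-effects likelihood for $p\asymp n$. Shifting the prior to $\beta^0$ adapts a device of Castillo et al. (2015) for Laplace densities, and the block decomposition in Lemma 1 is that of Candès et al. (2006). The main technical step here is the pair of matching exponents in Lemmas 2 and 3.

## Appendix A: Proof of Proposition 2

Under (A1) and (A2), only the lower bound on $D$ needs comment. The matrix $XX'/p$ has trace $n$ and rank $p$, so $D=\|XX'/p\|_F^2-n\ge n^2/p-n$.

For the Gaussian case, assume without loss of generality that $\operatorname{tr}\Omega=p$. Write $X=c_nZ$ and $\widetilde W=ZZ'/p-I$. For a unit vector $u$, Bernstein's inequality gives
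$$P(|u'\widetilde Wu|>t)\le2e^{-cp\min(t,t^2)}.$$
A $1/4$-net of size $9^n$ then gives $\|\widetilde W\|\le Cw$, except with probability $Ce^{-cn}$. With the same exception, $c_n^2=1+O(p^{-1/2})$. Hence $\|W\|\le Cw$.

Condition (X3) and the bound on the columns follow from the singular value bounds for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) and a union bound over supports.

Finally, $T=\sum_{i\ne l}\widetilde W_{il}^2$ has mean $n(n-1)\operatorname{tr}\Omega^2/p^2\ge n(n-1)/p$. Its variance is $O(n^3/p^2)$, because terms with disjoint indices are independent and each term has second moment $O(p^{-2})$. As $T$ is a Gaussian polynomial of degree four, hypercontractivity bounds its fourth central moment by $Cn^6/p^4$. Thus $P(T<ET/2)=O(n^{-2})$. Since $D\ge c_n^4T$, the Borel–Cantelli lemma completes the proof. ∎

## Appendix B: Three Lemmas

Assume (X1)–(X3). By equivariance, take $\sigma_0=1$. Write $R=R_n$, $B=B_n$ and $m=\min(n,p)$. Then
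$$D\asymp mw^2=n^2/p,\qquad 1+w\le2n/m,\qquad \|X\|^2\le Cpn/m. \tag{5}$$
For the upper bound on $D$, use $D\le n\|W\|^2$ if $p\ge n$, and $D\le p(1+\|W\|)^2$ otherwise.

Given a sequence $\bar h\in(0,1]$, set
$$M=\frac{\bar h^2n^2}{p}+B\Big(\frac p{\bar h}\Big)^{\alpha/2},\quad \delta=\sqrt{M/m},\quad \ell=\log\frac1\delta,\quad L=\ell^{8/\alpha},\quad k=\lceil M/\ell^2\rceil .$$
Call $\bar h$ *admissible* if $\delta\to0$ and $\log(p/m)=O(\ell)$. We assume this throughout the appendix. Since $\bar hn/p\le\bar hw\le\delta$, we eventually have $M\ge b\max(n,p)^{\alpha/2}$. Consequently, for every fixed $C$,
$$L^C\delta\to0,\qquad L^C\log(np)=o(M),\qquad \log(ep/k)=O(\ell). \tag{6}$$
In particular $k\log(ep/k)=o(M)$, and (X3) applies to $2k$-sparse vectors.

A sequence is *negligible* if it is eventually at most $e^{-AM}$ for every fixed $A$. Examples are $e^{-cLM}$ and $e^{-cm/L^C}$.

We use the inequalities of Hoeffding and Bernstein, Gaussian concentration, and two further standard bounds. For symmetric $H$,
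$$P(|\epsilon'H\epsilon-\operatorname{tr}H|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\}. \tag{7}$$
Also, a convex $\Lambda$-Lipschitz function of independent $[0,L]$-valued variables exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2L^2\Lambda^2)\}$ (Boucheron et al., 2013, Theorem 6.10).

Let $e=y-X\beta^0$, and let $P_J$ project onto the span of the columns in $J$. Let $\mathcal E$ be the event
$$\big|\|e\|-\sqrt n\big|\le\sqrt M,\quad \|y\|^2\ge \frac n2,\quad \max_{|J|\le2k}\|P_Je\|\le\sqrt M,\quad |e'We|\le\frac{\sqrt{DM}}L .$$
Under the true law $P_0$, we have $P_0(\mathcal E^c)\le Ce^{-cM/L^2}$, which is summable. The four conditions follow, respectively, from Gaussian concentration, Anderson's inequality, a union bound with (6), and (7) with $\operatorname{tr}W=0$.

Let $\mathbb Q$ be the joint $\sigma$-finite measure of the parameters and $y$ under the Bayesian model. Let $\mathbb Q_{\omega,h}$ be the conditional probability given $(\omega,h)$. For a parameter set $U$, let $\mathcal I(U)$ be the prior integral over $U$ of the likelihood ratio to $P_0$, and let $\mathcal I$ be the integral over all parameters. Then $E_0\{\mathcal I(U)1_{\mathcal E}\}=\mathbb Q(U\cap\mathcal E)$. For deterministic $f_n$ and $c>0$, Markov's inequality and Borel–Cantelli give
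$$\log\mathcal I\ge-f_n-o(M)\ \text{a.s.},\quad \mathbb Q(U\cap\mathcal E)\le e^{-f_n-cM}\quad\Longrightarrow\quad\Pi(U\mid y)\to0\ \text{a.s.} \tag{8}$$

**Lemma 1.** *There is a sequence $\eta_n\to0$ such that, for any proper prior on $\lambda$, the following hold on $\mathcal E$ outside a set of negligible $\mathbb Q$-measure:*
$$|\omega-1|\le\eta_n,\qquad \big|\|\beta-\beta^0\|-\sqrt h\big|\le\eta_n\sqrt h+CL\sqrt{M/n}.$$

**Proof:** In Steps 1–4 we work under $\mathbb Q_{\omega,h}$. All bounds are uniform in $(\omega,h)$.

*Step 1: local variances.* Let $S$ index the $k$ largest entries of $\beta^0$ in absolute value. Put
$$J=S\cup\{j:\tau_j>L\},\qquad \tilde\tau_j=\tau_j1\{j\notin J\},\qquad V=p^{-1}\sum_j\tilde\tau_jx_jx_j'.$$
The $\tilde\tau_j$ are independent and lie in $[0,L]$. We claim that, outside a negligible event,
$$|J|\le2k,\qquad \frac{\sum_j\tilde\tau_j}p,\ \frac{\operatorname{tr}V}n,\ \frac{\operatorname{tr}WV}D=1+o(1),\qquad \|V-I\|_F\le C\sqrt D. \tag{9}$$
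By Proposition 1 and (6), the first assertion fails with probability at most $\{(ep/k)Ce^{-c\ell^4}\}^k\le e^{-c'\ell^2M}$.

Each of the three ratios has the form $\sum_jc_j\tilde\tau_j$, with $\sum_jc_j=1$ and $|c_j|\le Cw/n$. For the third, this uses $\operatorname{tr}\{W(W+I)\}=D$ and $|x_j'Wx_j|\le Cnw$. Let $\bar\tau=E\tau_j1\{\tau_j\le L\}$, so that $1-\bar\tau\le e^{-c\ell^4}$. The means are $\bar\tau+O(k/m)=1+o(1)$. Since $\sum_jc_j^2\le C/m$, a deviation of $1/L$ has probability at most $2e^{-cm/L^4}$.

For the last assertion, note that
$$EV-I=\bar\tau W-(1-\bar\tau)I-\bar\tau X_SX_S'/p .$$
Each term has Frobenius norm $O(\sqrt D)$, using $p/n\le e^{O(\ell)}$ for the second and (X3) for the third. Moreover $E\|V-EV\|_F^2\le Cn^2/p$. The convex function $\tilde\tau\mapsto\|V-I\|_F$ has Lipschitz constant at most $\|X\|\max_j\|x_j\|/p\le Cw$. It therefore exceeds its mean by $\sqrt D$ with probability at most $e^{-cm/L^2}$. This proves (9).

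*Step 2: the conditional law.* A vector subscripted by a set is taken to be zero outside that set. Given $\tau$ and $\beta_J$, we have $e\sim N(\mu,\Sigma)$, where
$$\mu=X(\beta-\beta^0)_J-X\beta^0_{J^c},\qquad \Sigma=\omega\{I+h(V-I)\}.$$
Under (9),
$$\operatorname{tr}\Sigma=n\omega\{1+o(h)\},\qquad \|\Sigma\|\le C\omega\{1+Lh(1+w)\}\le C\omega L(1+hw). \tag{10}$$

The entries of $\beta^0_{S^c}$ are bounded by $d=(R/k)^{1/\alpha}$, and their absolute sum is at most $kd$. Also $d^2\le\sqrt L\,\bar h/p=o(1/n)$. Split $\beta^0_{J^c}$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $2\sqrt k\,d$. By (X3),
$$n\|\beta^0_{J^c}\|^2+\|X\beta^0_{J^c}\|^2=o(M). \tag{11}$$

*Step 3: the mean and the total variance.* Outside a negligible event, $\mathcal E$ implies
$$\|\mu\|^2\le LM(1+\|\Sigma\|). \tag{12}$$
Indeed, suppose (12) fails, and let $u$ be the unit vector along $X(\beta-\beta^0)_J$. Then $u'\mu\ge\|\mu\|-2\sqrt M$ by (11), whereas $\mathcal E$ requires $u'e\le\sqrt M$. The conditional probability of this is at most $e^{-LM/8}$.

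For any deterministic $z_n\to\infty$, Gaussian concentration gives, outside a negligible event,
$$\big|\|e\|-(\operatorname{tr}\Sigma+\|\mu\|^2)^{1/2}\big|\le(z_nM\|\Sigma\|)^{1/2}. \tag{13}$$
Take $z_n=L$. By (5) and (10), $LM\|\Sigma\|\le CL^2\delta^2n\omega=o(n\omega)$. Thus $\|e\|=\sqrt{n\omega}\{1+o(1)\}+o(\sqrt n)$. On $\mathcal E$ this forces $\omega=1+o(1)$.

*Step 4: the loss.* For $\omega\le2$, (X3) and (10)–(12) give
$$\|(\beta-\beta^0)_J\|^2\le CL^2M(1+hw)/n\le CL^2M/n+CL^2\delta^2h. \tag{14}$$
By Bernstein's inequality given $\tau$,
$$\|\beta_{J^c}\|^2=\omega hp^{-1}\sum_j\tilde\tau_jg_j^2=\omega h\{1+o(1)\},$$
except with probability $2e^{-cp/L^4}$. Combining this with (11) and (14) gives the stated bound on the loss.

*Step 5: integration over $\omega$.* The range $|\log\omega|\le LM$ has prior mass $2LM$, so negligible bounds remain negligible after integration over it.

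Since $E\|y\|^2=n\omega$ under $\mathbb Q_{\omega,h}$, we have $\mathbb Q_{\omega,h}(\mathcal E)\le2\omega$. Next choose $j$ with $\|x_j\|^2\ge n$. The variable $x_j'e/\|x_j\|$ is a sum of independent terms, including $\|x_j\|\beta_j$ and an $N(0,\sigma^2)$ term. Its density is at most $C/\max(\sigma,s)\le C\sqrt{p/\omega}$. Hence $\mathbb Q_{\omega,h}(\mathcal E)\le C\sqrt{np/\omega}$. These two bounds give
$$\mathbb Q(\mathcal E,\ |\log\omega|>LM)\le C\sqrt{np}\,e^{-LM/2},$$
which is negligible. ∎

Lemma 1 reduces the problem to locating $h$. The next two lemmas do this through the function
$$F(h)=\frac{Dh^2}4+\Big(\frac{vp}h\Big)^{\alpha/2}\{R+b(1-h)^{\alpha/2}\}.$$

**Lemma 2.** *Fix $A>0$.*

*(a) $\mathbb Q(\mathcal E,\ h\ge A\bar h)\le\exp\{-DA^2\bar h^2/4+o(M)\}$.*

*(b) If $\bar h=h_n$ and (S2) holds, then for measurable sets $O_n\subset(0,Ah_n]\cap(0,1)$, up to a negligible additive term,*
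$$\mathbb Q(\mathcal E,\ h\in O_n)\le\exp\Big[-\{1-o(1)\}\inf_{O_n}F+o(M)\Big].$$

**Proof:** By the preceding proof, we may restrict to $|\omega-1|\le\eta_n$ and to the event $\mathcal G$ on which (9) and (12) hold. Given $(\omega,h)$, this event is determined by $(\tau,\beta_J)$, and we condition on these variables.

Put $H=\Sigma^{1/2}W\Sigma^{1/2}$. By (9), for some $C_1\ge1$,
$$\operatorname{tr}H=\{1+o(1)\}hD,\qquad \|H\|_F\le\|W\Sigma\|_F\le\omega\sqrt D\,(1+C_1hw).$$
Set $u=\min(h,A\bar h)$ and $t=u/\{2(1+C_1hw)\}$. Then (10) and (12) give
$$t\|W\|\|\Sigma\|=O(L\delta),\qquad t\|W\|\|\mu\|^2=O(L^2\delta M).$$
With $g=\Sigma^{1/2}W\mu$, the Gaussian Laplace transform is
$$
\begin{aligned}
\log E\exp(-t\,e'We)&=-\tfrac12\log\det(I+2tH)-t\mu'W\mu+2t^2g'(I+2tH)^{-1}g\\
&\le-t\operatorname{tr}H+\{1+o(1)\}t^2\|H\|_F^2+o(M)\\
&\le-Du^2/4+o(M).
\end{aligned}
$$
The last step uses $h/(1+C_1hw)\ge u/(1+C_1uw)=u\{1-o(1)\}$ and $Du^2=O(M)$. Since $t\sqrt{DM}/L=o(M)$, Markov's inequality yields
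$$\mathbb Q_{\omega,h}(\mathcal E\cap\mathcal G)\le\mathbb Q_{\omega,h}(\mathcal G)\exp\{-Du^2/4+o(M)\}. \tag{15}$$
Integration proves (a).

For (b), the definition of $h_n$ gives $Dh_n^2\le\alpha B(vp/h_n)^{\alpha/2}$. Hence $M/n\asymp Bt_n^2$, and also $t_n^2\le\delta^2/b$. Let $S_1=\{j:|\beta_j^0|>t_n\}$. Then $|S_1|\le Bt_n^{-\alpha}$, and $S_1\subset S$ because $d^2=o(1/n)$. For $h\le Ah_n$, Hölder's inequality and the first bound in (14) show that on $\mathcal G$,
$$\sum_{S_1}|\beta_j-\beta_j^0|^\alpha\le(Bt_n^{-\alpha})^{1-\alpha/2}(CL^2Bt_n^2)^{\alpha/2}\le CBL^\alpha t_n^{\alpha^2/2}=o(B).$$
By subadditivity of $|\cdot|^\alpha$ and (S2), $\mathcal G$ implies $\sum_{S_1}|\beta_j|^\alpha\ge R-o(B)$.

Under the prior, $\sum_{S_1}|\beta_j/s|^\alpha$ is Gamma$(|S_1|/\alpha,1)$, or zero if $S_1$ is empty. Its exponential moment at $1-1/\ell$ gives
$$\mathbb Q_{\omega,h}(\mathcal G)\le\ell^{k/\alpha}\exp[-(1-1/\ell)\{R-o(B)\}s^{-\alpha}].$$
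The Gamma$(a,b)$ density equals $\ell^ae^{-(1-1/\ell)b\lambda}$ times the Gamma$(a,b/\ell)$ density. Insert these two expressions and (3) into the integral of (15). Part (b) follows because $k\log\ell=o(M)$ and $B(p/h)^{\alpha/2}\le C\{F(h)+M\}$. ∎

**Lemma 3.** *For deterministic $h\asymp\bar h$ with $\limsup h<1$, almost surely $\log\mathcal I\ge-F(h)-o(M)$.*

**Proof:** *Step 1: removing the signal.* Let $(\sigma,s,\lambda)$ correspond to $h$ and $\omega=1$, and let
$$\mathcal R=[\sigma,\sigma(1+1/n)]\times[s,s(1+1/p)].$$
On $\mathcal R$, the likelihood and the density (1) are each at least $\exp(-1)$ times their values at $(\sigma,s)$. The prior density of $(\log\sigma,\log s)$ is proportional to $\lambda^ae^{-b\lambda}$, and here $\lambda\to\infty$. Thus $\Pi(\mathcal R)\ge c(np)^{-1}e^{-b\lambda(1+1/n)}$.

Subadditivity gives $\pi_s(\beta^0+u)\ge e^{-R/s^\alpha}\pi_s(u)$. By Proposition 1,
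$$\mathcal I\ge\frac c{np}\exp\{-Rs^{-\alpha}-b\lambda(1+1/n)\}\,Z_h,\qquad Z_h=E_\tau\exp\Phi(G). \tag{16}$$
Here, with $\theta=hn/p$, $\xi_j=\tau_j-1$ and $H_j=x_jx_j'/n$,
$$G=hW+\theta\sum_j\xi_jH_j,\qquad \Phi(G)=-\tfrac12\log\det(I+G)+\tfrac12\epsilon'G(I+G)^{-1}\epsilon .$$
Inequality (16) does not require admissibility. It remains to prove $\log Z_h\ge-Dh^2/4-o(M)$.

*Step 2: expansion.* Write $\langle H\rangle=\operatorname{tr}H+\epsilon'H\epsilon$. The eigenvalues of $G$ are at least $-h$, so they are bounded away from $-1$. Apply to them the inequalities
$$\log(1+x)\le x-\frac{x^2}2+\frac{x^3}3,\qquad \frac x{1+x}\ge x-x^2-C|x|^3,\qquad |x|^3\le\delta x^2+\frac{x^4}\delta .$$
This gives
$$\Phi(G)\ge\tfrac12(\epsilon'G\epsilon-\operatorname{tr}G)+\tfrac14\operatorname{tr}G^2-\tfrac12\epsilon'G^2\epsilon-C\langle\delta G^2+\delta^{-1}G^4\rangle. \tag{17}$$

Let $\nu_j=\operatorname{tr}H_j\le K$, and put
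$$T=\theta^2\sum_jH_j^2,\qquad \psi_j=\min(\epsilon'H_j\epsilon,L)-\nu_j .$$
By (5), both $T$ and $h^2W^2$ have norm $O(\delta^2)$ and trace $O(M)$. By (7) and the definition of $\mathcal E$, almost surely
$$\epsilon'T\epsilon=\operatorname{tr}T+o(M),\qquad h^2\epsilon'W^2\epsilon=h^2D+o(M),\qquad h\,\epsilon'W\epsilon=o(M). \tag{18}$$
Also $E\psi_j^2=2\nu_j^2+o(1)$ uniformly in $j$. The map $\epsilon\mapsto\|\psi\|$ has Lipschitz constant at most $2\sqrt{L/n}\,\|X\|\le C\sqrt{Lp/m}$. A deviation of $\sqrt p/L$ from its root mean square therefore has probability at most $2e^{-cm/L^3}$. Since $p\theta^2=O(M)$, almost surely
$$\theta^2\|\psi\|^2=2\operatorname{tr}T+o(M). \tag{19}$$

*Step 3: tilting the local variances.* Fix $\epsilon$. Let $\kappa=\operatorname{Var}\tau_j>0$ and $\tilde\xi_j=\min(\tau_j,L)-E\min(\tau_j,L)$. Define a product law $P^*$ for $\tau$ by its density with respect to the prior law $P$:
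$$\frac{dP^*}{dP}=\prod_j\big(1+\theta\psi_j\tilde\xi_j/2\big).$$
Each factor has mean one and equals $1+O(\delta L^2)$. Uniformly in $j$,
$$E^*\xi_j=\{\kappa+o(1)\}\theta\psi_j/2,\qquad \operatorname{Var}^*\xi_j=\kappa+o(1),\qquad E^*\xi_j^4\le C.$$
Expanding $(1+x)\log(1+x)$ gives $\mathrm{KL}(P^*\|P)=\{\kappa+o(1)\}\theta^2\|\psi\|^2/8$. By Jensen's inequality,
$$\log Z_h\ge E^*\Phi(G)-\mathrm{KL}(P^*\|P).$$
Once $L\ge K$, we have $(\epsilon'H_j\epsilon-\nu_j)\psi_j\ge\psi_j^2$. Hence (18) and (19) imply
$$\tfrac12E^*(\epsilon'G\epsilon-\operatorname{tr}G)-\mathrm{KL}(P^*\|P)\ge\tfrac\kappa4\operatorname{tr}T-o(M). \tag{20}$$

*Step 4: quadratic terms.* Write $\bar G=E^*G=hW+\Delta$. Then $\|\Delta\|\le CL\theta^2\|X\|^2/n=O(L\delta^2)$. The range of $\Delta$ lies in the column space of $X$, which has dimension at most $m$. Almost surely, the projection of $\epsilon$ onto this space eventually has squared norm at most $2m$. Thus $\langle\Delta^2\rangle=O(mL^2\delta^4)=o(M)$.

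Since $E^*G^2=\bar G^2+\theta^2\sum_j(\operatorname{Var}^*\xi_j)H_j^2$, (18) and Cauchy–Schwarz give $E^*\langle G^2\rangle=O(M)$ and
$$E^*\big(\tfrac14\operatorname{tr}G^2-\tfrac12\epsilon'G^2\epsilon\big)=-\tfrac14(h^2D+\kappa\operatorname{tr}T)+o(M). \tag{21}$$

*Step 5: the remainder.* Let $Y=G-\bar G=\theta\sum_j\zeta_jH_j$, where $\zeta_j=\xi_j-E^*\xi_j$. The variables $\zeta_j^2-E^*\zeta_j^2$ and $\zeta_i\zeta_j$ for $i<j$ are centered and uncorrelated, with bounded variances. For every vector $u$, it follows that
$$E^*\|Y^2u\|^2\le\|(E^*Y^2)u\|^2+C\theta^4\sum_{i,j}\|H_iH_ju\|^2\le C\|T\|\,u'Tu .$$
Now expand $G^2=\bar G^2+\bar GY+Y\bar G+Y^2$, and use $\|\bar G\|=O(\delta)$ and $E^*Y^2\preceq CT$. We obtain $E^*G^4\preceq C\delta^2(\bar G^2+T)$. The last term in (17) therefore has expectation $O(\delta M)$.

On adding (20) and (21), the terms in $\kappa$ cancel. This leaves $\log Z_h\ge-Dh^2/4-o(M)$. ∎

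## Appendix C: Proof of Theorem 3

Take $\bar h=h_n$. Then
$$M\asymp B(p/h_n)^{\alpha/2}\asymp(n^2/p)\max\{\chi_n,\chi_n^{4/(4+\alpha)}\}.$$
For $p\le n$, (S1) gives $\delta^2\asymp(Bn^{\alpha/2}/p)^{4/(4+\alpha)}\to0$. For $p>n$, it gives
$$\delta^2\le C(Bp^{\alpha/2}/n)^{4/(4+\alpha)}=o\{(n/p)^{4\varepsilon_0/(4+\alpha)}\}.$$
Thus $h_n$ is admissible, and $t_n^2\le\delta^2/b\to0$.

We have $M/n\le Ch_n\delta$ when $\chi_n\le1$, and $M/n\le\delta^2=h_n\delta^2$ otherwise. Hence $L^2M/n=o(h_n)$. Lemma 3 at $h_n/2$ gives $\log\mathcal I\ge-CM$. By Lemma 1 and (8), with posterior probability tending to one almost surely,
$$\omega=1+o(1),\qquad \mathcal L=h+o(h+h_n),\qquad \mathcal V=h+(1-\omega)(1-h). \tag{22}$$

*(a)* If $\chi_n\to0$, then $M\asymp Dh_n^2$. Uniformly for $0<u\le A$,
$$\frac{F(uh_n)}{Dh_n^2}=\frac{u^2}4+\{1+o(1)\}\frac{u^{-\alpha/2}}\alpha. \tag{23}$$
Apply (8) with Lemma 2(a) and with Lemma 3 at $h_n$. The posterior mass of $\{h\ge Ah_n\}$ vanishes whenever $A^2/4>1/4+1/\alpha$. Now use (22).

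*(b)* The limit in (23) has its unique minimum at $u=1$ and diverges as $u\downarrow0$. Lemma 2(b), Lemma 3 and (8) therefore exclude $\{h\le Ah_n,\ |h/h_n-1|>\eta\}$. Together with (a), this gives $h/h_n\xrightarrow{\Pi}1$. By (22), $\mathcal L/h_n\xrightarrow{\Pi}1$.

Suppose also that $p/n\to\infty$. For $h\le Ah_n$ and $\omega\le2$, (10) gives
$$\frac{M(1+\|\Sigma\|)}{nh_n^2}\le C(n/p+L\delta)\to0 .$$
Choose $z_n\to\infty$ so slowly that the right side of (13) is $o(\sqrt n\,h_n)$. On $\mathcal E\cap\mathcal G$,
$$\|e\|=\sqrt n\{1+o(h_n)\},\qquad \|\mu\|^2=o(nh_n),\qquad \operatorname{tr}\Sigma=n\omega\{1+o(h_n)\}.$$
Thus (13) forces $\omega=1+o(h_n)$ outside a negligible set. By (8) and (22), $\mathcal V/h_n\xrightarrow{\Pi}1$.

*(c)* Now $h_n$ is bounded away from zero, so we may choose $A$ with $Ah_n\ge1$. Also $M\asymp B(vp)^{\alpha/2}$. The functions $F/\{B(vp)^{\alpha/2}\}$ converge to $f$ uniformly on compact subsets of $(0,1]$, and they are at least $(2h)^{-\alpha/2}$ for $h\le1/2$.

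Fix an open neighborhood of $\mathcal H$. By continuity, there is $h^*\in(0,1)$ such that $f(h^*)$ is strictly below the infimum of $f$ outside this neighborhood. Lemma 3 at $h^*$, Lemma 2(b) and (8) show that $h$ concentrates on the neighborhood. Then (22) gives the assertions. If $\chi=\infty$, the function $f$ is strictly decreasing, so $\mathcal H=\{1\}$. ∎

## Appendix D: Proof of Theorem 2

**Part (a).** Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2=\|y-X\hat\beta\|^2/n$. By (A1), (A2) and chi-square tail bounds, $\|\hat\beta-\beta^0\|\to0$ and $\hat\sigma\to\sigma_0$ almost surely. It suffices to prove concentration about $(\hat\beta,\hat\sigma)$.

By equivariance, take $\hat\sigma=1$. The likelihood is proportional to $e^{-n\Psi}$, where
$$\Psi=\log\sigma+\frac{1+\|X(\beta-\hat\beta)\|^2/n}{2\sigma^2}-\frac12\ge0 .$$
Write $|\beta|_\alpha=\sum_j|\beta_j|^\alpha$. Integrating out $\lambda$ and applying Stirling's formula gives
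$$\pi(\beta\mid\sigma)=c_p\,\sigma^{a\alpha}(b\sigma^\alpha+|\beta|_\alpha)^{-a-p/\alpha},\qquad c_p\ge c^pp^{p/\alpha}.$$

Fix $\eta>0$, on which constants may now depend. By (A2), for $u\ge\eta$ and $r=Ce^{Cu}\ge2$,
$$\{\Psi\le\eta\}\supset U_0=\{\|\beta-\hat\beta\|\le c,\ |\sigma-1|\le c\},$$
$$\{\Psi\le u\}\subset U_r=\{\|\beta-\hat\beta\|\le r,\ 1/r\le\sigma\le r\}.$$
We claim that $\Pi(U_r)\le r^{Cp}\Pi(U_0)$, whatever the value of $\hat\beta$. Put $t=p^{1-\alpha/2}r^\alpha$. On $U_r$ we have $\big||\beta|_\alpha-|\hat\beta|_\alpha\big|\le t$ and $\sigma^\alpha\le t$.

- If $|\hat\beta|_\alpha\ge2t$, the prior density varies on $U_r$ by a factor of at most $r^{Cp}$. The ratio of the two volumes is also at most $r^{Cp}$.
- If $|\hat\beta|_\alpha<2t$, the density on $U_0$ is at least $r^{-Cp}p^{p/2}$, and the volume of $U_0$ is at least $c^pp^{-p/2}$. Meanwhile $\Pi(U_r)\le4\log r$.

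This proves the claim. Summing over the shells $i\eta<\Psi\le(i+1)\eta$ and using (A1),
$$\Pi(\Psi>2\eta\mid y)\le\sum_{i\ge2}\exp\{-n(i-1)\eta+Cpi\}\to0 .$$
By (A2), the sets $\{\Psi\le2\eta\}$ shrink to $(\hat\beta,1)$ as $\eta\downarrow0$, uniformly in $n$. For known variance, scale so that $\sigma_0=1$ and repeat the argument with $\sigma=1$.

**Part (b), sufficiency.** Let $\zeta_n\to0$ be the minimum in (4). Along the indices with $p/n\le\zeta_n^{1/5}$, (A1) holds, and (X3) with $k=p$ gives (A2). Part (a) applies.

Along the remaining indices, eventually $B_np^{1+\alpha/2}/n^2\le C\zeta_n$. Hence
$$B_nn^{\alpha/2}/p\le C\zeta_n(n/p)^{2+\alpha/2}\le C\zeta_n^{1/2}.$$
So (S1) holds with $\varepsilon_0=1$, and $\chi_n\to0$. Theorem 3(a) applies. Both earlier proofs are valid along any deterministic subsequence.

**Part (b), necessity.** Take $\sigma_0=1$. Pass to a subsequence on which both terms in (4) are bounded below. Let
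$$q=\lfloor\min\{r_n,\ n^2/p^{1+\alpha/2}\}\rfloor,\qquad M=(1+q)p^{\alpha/2}.$$
Then $cn^2/p\le M\le Cp$, $\log(np)=o(M)$, and eventually $q\le p/2$. Let $\beta^0$ have $q$ entries equal to one and the rest equal to zero.

Apply (16) with $h=1/2$. Since $G\succeq-I/2$, we have $E_0\Phi(G)\ge-\|G\|_F^2$. By Jensen's inequality,
$$E_0\log Z_h\ge-E_\tau\|G\|_F^2\ge-Cn^2/p .$$
Also $E_0(\log Z_h)_+\le E_0Z_h=1$. Markov's inequality and (16) give a constant $C_2$ such that $P_0(\mathcal I\ge e^{-C_2M})\ge3/4$.

For $\eta<1/2$, let $U=\{\|\beta-\beta^0\|\le\eta,\ 1/2\le\sigma^2\le2\}$. We bound its prior mass in two ranges of $s$.

- If $s>\sqrt{\eta/p}$, a volume bound on the $p-q$ null coordinates gives conditional probability at most $(C\sqrt\eta)^{p/2}$, for small $\eta$.
- If $s\le\sqrt{\eta/p}$, then $\lambda\ge c(p/\eta)^{\alpha/2}$, and each of the $q$ signal coordinates must exceed $1/2$. The gamma and GG tails bound the prior mass by $\exp(-c\eta^{-\alpha/2}M)$.

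For a sufficiently small fixed $\eta$, we obtain $E_0\mathcal I(U)=\Pi(U)\le e^{-(C_2+2)M}$. Therefore $\Pi(U\mid y)\le e^{-M}$ with probability at least $3/4-o(1)$, and consistency fails. ∎

## Appendix E: Proofs of Theorems 4 and 5

**Theorem 4.** Take $\bar h=p\lambda_n^{-2/\alpha}\to0$. Then $\delta^2=\bar h^2n/p+O(n^{-\varepsilon_0})\to0$. Since $p=O(n^{2/\alpha})$, we also have $\delta^2\le C(n/p)^c$ for some $c>0$. Thus $\bar h$ is admissible.

For the truncated prior, apply Lemma 3 at the value of $h$ corresponding to $\lambda=2\lambda_n$. The rectangle $\mathcal R$ lies in the support, where truncation only increases the density. For fixed $\lambda$, use the value of $h$ corresponding to $\lambda_n$. Then $\Pi(\mathcal R)\ge c/p$, and the rest of that proof is unchanged.

In both cases $\log\mathcal I\ge-CM$ eventually, almost surely. The prior is supported on $h\le v\bar h\to0$, so Lemma 1 and (8) give consistency. ∎

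**Theorem 5.** Rescaling to $\sigma_0=1$ replaces $b$ by $b\sigma_0^{-\alpha}$ and leaves a fixed inverse gamma prior. All estimates under $\mathbb Q_{\omega,h}$ are unchanged. Step 5 of Lemma 1 is unnecessary because the prior is proper.

In Lemma 2(b), the gamma density now contributes $bs^{-\alpha}$ to the exponent in place of $b\lambda$. In Lemma 3, $\sigma^2=1-h$ stays in a compact subset of $(0,\infty)$, so $\Pi(\mathcal R)\ge c(np)^{-1}e^{-bs^{-\alpha}}$. Both lemmas therefore hold with
$$F(h)=Dh^2/4+B(vp/h)^{\alpha/2},$$
and Appendix C applies with $\gamma=0$. ∎

## References

- Armagan A, Dunson DB, Lee J, Bajwa WU, and Strawn N. Posterior consistency in linear models under shrinkage priors. *Biometrika*, 100:1011–1018, 2013.
- Boucheron S, Lugosi G, and Massart P. *Concentration Inequalities*. Oxford University Press, 2013.
- Candès EJ, Romberg JK, and Tao T. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59:1207–1223, 2006.
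- Castillo I. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2:1281–1299, 2008.
- Castillo I, Schmidt-Hieber J, and van der Vaart A. Bayesian linear regression with sparse priors. *Annals of Statistics*, 43:1986–2018, 2015.
- Dicker LH. Variance estimation in high-dimensional linear models. *Biometrika*, 101:269–284, 2014.
- Frank I and Friedman JH. A statistical view of some chemometrics regression tools. *Technometrics*, 35:109–135, 1993.
- Jiang J, Li C, Paul D, Yang C, and Zhao H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Annals of Statistics*, 44:2127–2160, 2016.
- Ke X and Fan Y. Bayesian $L_{1/2}$ regression. arXiv:2108.03464v1, 2021.
- Mallick H and Yi N. Bayesian bridge regression. *Journal of Applied Statistics*, 45:988–1008, 2018.
- Moran GE, Ročková V, and George EI. Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Analysis*, 14:1091–1119, 2019.
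- Polson NG, Scott JG, and Windle J. The Bayesian bridge. *Journal of the Royal Statistical Society, Series B*, 76:713–733, 2014.
- Schwartz L. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.
- Song Q and Liang F. Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics*, 66:409–442, 2023.
- Sparks DK, Khare K, and Ghosh M. Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. *Bayesian Analysis*, 10:627–664, 2015.
- Vershynin R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wakayama T. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493, 2026.
- West M. On scale mixtures of normal distributions. *Biometrika*, 74:646–648, 1987.
- Xiang D and Jones GL. Fully Bayesian penalized regression with a generalized bridge prior. arXiv:1706.07767, 2018.
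- Zhang YD, Naughton BP, Bondell HD, and Reich BJ. Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. *Journal of the American Statistical Association*, 117:862–874, 2022.
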